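# The Exact Rate at Which Public Lotteries Can Erase Perceived Harm, for Weighting Functions with Log-Convex Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidari, Barocas, Kleinberg and Levy characterized the one-shot lotteries that minimize total perceived harm under probability weighting. We study lotteries that unfold publicly over $T$ stages and are evaluated one stage at a time. We assume that each weighting function has a log-convex derivative, as the Prelec functions in their paper do. For any fixed finite set of feasible outcomes, with any levels of harm and individual weighting functions, we determine the optimal exponential rate at which perceived harm decays as $T\to\infty$. It equals the rate for selecting a single victim from the least favorable group that cannot be entirely spared.

When $r$ of $n$ identical people must be harmed, the rate therefore depends on $n$ and $r$ only through the number spared, and it is attained with equal true risks for all. For benefits, it depends only on the number of prizes. The proof rests on a hidden convexity in optimal betting among people who weight probabilities. We also show that an inverse S-shape alone is not enough for the rate formula to hold.

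## 1 Introduction

Two policies can impose the same expected harm and be received very differently. Heidari, Barocas, Kleinberg and Levy [8] explain this through *probability weighting*: a person who faces risk $p$ experiences it as $w(p)$. They characterize the allocations of a fixed total risk that minimize $\sum_i w(p_i)$, and find that these place the risk on part of the population. They name two extensions as open: several levels of harm, and time.

We take up both, with time entering through the gradual resolution of uncertainty. The policymaker now chooses the whole procedure by which people learn their fate.

**An example: the draft lottery.** In the American draft lottery of December 1969, birthdays were drawn in public, one at a time. Everyone saw the same draws, and a draw that was good news for one man was bad news for another. The designer of such a procedure has to serve all participants with one sequence of events.

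**A stylized example.** Suppose one of two people must bear a harm, and $w(1/2)=0.4$. A single coin flip gives a total perceived harm of $0.8$. Now let the loser be decided by the best of three flips. A person who evaluates one flip at a time puts weight $0.4$ on losing each flip, so the total falls to $2(0.4^3+3\cdot0.4^2\cdot0.6)=0.704$. With more flips it tends to zero exponentially, although each person's true risk remains $1/2$.

Coin flips need not be optimal even here. With more people, several victims, or constraints on who can be selected together, there are many other options, since each draw can be tailored to the results so far. We determine the best exponential rate over all such procedures, provided that $\ln w'$ is convex.

**How to read the results.** Like [8], our analysis is descriptive. It measures how far procedure alone can move perceptions in this model, and it does not recommend doing so. The model has no discounting and no cost of waiting.

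**Plan of the paper.** Section 2 summarizes the findings and earlier work, and Section 3 gives the model. Sections 4 and 5 treat harms and benefits. Section 6 concludes, and Section 7 contains the deferred proofs.

## 2 Probability Weighting Across Stages

**The findings.** Call a group *exposed* if every feasible outcome harms at least one of its members. Every policy must in particular select a victim from each exposed group $K$. Let $E(K)$ be the best rate for that task alone. Our main result, Theorem 2, says that under log-convexity a single public lottery attains the smallest of these rates for everyone at once.

| Setting (log-convex $w_i'$ throughout) | Optimal exponential rate |
|---|---|
| Any finite set of outcomes, individual $w_i$ | $\min E(K)$ over exposed groups $K$ |
| Common $w$ | $E_k$, where $k$ is the smallest size of an exposed group |
| Common $w$, $r$ of $n$ people harmed | $E_{n-r+1}$ |
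| Common $w$, $r$ prizes among $n$ people | $E_{r+1}$, computed for $1-w(1-p)$ |

Each $E_k$ comes from a convex program in one unknown function. As $k$ grows, $E_k$ rises to $-\int_0^1\ln\check w'$, where $\check w$ is the convex envelope of $w$.

**Prior work.** We use rank-dependent evaluation [15, 18], applied recursively as proposed by Segal [16]. It is known that a designer can profit from such preferences. Dillenberger and Segal [5] study the effect in allocation mechanisms. Closest to us, Ahn, Zhang and Zhang [1] show that lotteries with many stages let a seller extract almost all surplus from a single buyer, and that limits on depth restrict this. Our contribution is the exact rate for a population that shares one lottery.

Our problem resembles hypothesis exclusion. There the error exponent is a multivariate Chernoff divergence [12], and adaptivity does not improve it for classical channels [10]. See [13] for general loss functions. When the experiment is fixed, a minimum over critical subsets is a familiar form for an exponent. When the experiment is designed adaptively, such formulas can fail: a binary symmetric channel with feedback has a smaller exponent for three messages than for two [2].

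Our main technical step concerns risk sharing with inverse S-shaped weighting. Special cases are solved in [6, 11], and [7] shows that convexity can fail in constrained risk sharing. We use the joint mixability theorem of Wang and Wang [17]. The inequalities (4) below are a variant of the convolution bounds of Blanchet, Lam, Liu and Wang [4]. Pairing one person's upper tail with everyone else's lower tails also comes from that literature [4, 9]. Those works fix the marginal distributions and obtain sharp bounds under conditions such as monotone densities. We optimize over the marginals, which need not satisfy such conditions, and show that the optimal ones can still be coupled.

## 3 Behavioral Model

There are $n$ people and a finite nonempty set $\mathcal O\subset\mathbb R^n_{\ge0}\setminus\{0\}$ of feasible outcomes. Outcome $x$ imposes harm $x_i$ on person $i$. A group $K\subseteq[n]$ is **exposed** if every $x\in\mathcal O$ has $x_i>0$ for some $i\in K$.

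**Weighting functions.** Person $i$ has a continuous weighting function $w_i$ with $w_i(0)=0$ and $w_i(1)=1$. On $(0,1)$ it is continuously differentiable, with $w_i'\ge c$ for some $c>0$. We say that $w_i$ has **log-convex slope** if $\ln w_i'$ is convex on $(0,1)$.

**Proposition 1.** *The Prelec function [14], $w(p)=\exp(-\beta(-\ln p)^\alpha)$, has log-convex slope for $0<\alpha<1$ and $0<\beta\le1$.*

Person $i$ perceives a finitely valued random harm $X\ge0$ as
$$\rho_i(X)=\int_0^\infty w_i(\Pr[X>x])\,dx.\tag{1}$$
This functional is monotone. It satisfies $\rho_i(aX+b)=a\rho_i(X)+b$ for $a,b\ge0$, and $\rho_i(X)\ge c\,\mathbb E X$. If $Z$ has quantile function $z$, then
$$\rho_i(e^{-Z})=\int_0^1e^{-z(u)}\,dw_i(u).\tag{2}$$

**Policies.** A $T$-stage policy is a finite rooted tree of depth $T$. Each internal node carries a probability distribution on its children, and each leaf carries an outcome $x\in\mathcal O$. At a leaf we set $V_i=x_i$. At an internal node, $V_i$ is $\rho_i$ applied to the value of $V_i$ at a random child.

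**Perceived harm.** Given priorities $t_i>0$, let
$$\mathrm{OPT}_T=\inf\ \sum_i t_iV_i(\text{root}),$$
where the infimum is over $T$-stage policies.

The main problem of [8], for integer $r$, is the case where $T=1$, $t_i=1$, $w_i=w$, and $\mathcal O$ consists of the indicator vectors of $r$-element sets. Their more general objective lets people evaluate each other's risks. It is covered by treating each pair of evaluator and subject with positive priority as one person.

## 4 Perceived Harm Minimizing Lotteries

Our policies award *exemption points* at each stage, and at the end they spare those with the most points. A **draw** is a finitely valued random vector $Z\in\mathbb R^n$ of points.

Let $\Delta_K$ be the set of probability vectors supported in $K$. For $\lambda\in\Delta_{[n]}$, call a draw **$\lambda$-balanced** if $\lambda\cdot Z\le0$ always. Define
$$h(\lambda)=\inf_{Z\ \lambda\text{-balanced}}\ \sum_i\lambda_i\,\rho_i(e^{-Z_i}),\qquad E(K)=-\ln\inf_{\lambda\in\Delta_K}h(\lambda).\tag{3}$$
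Jensen's inequality and the draw $Z=0$ give $c\le h\le1$.

For inverse S-shaped $w_i$, the functional $\rho_i$ is neither convex nor concave. We therefore relax (3) to a problem about marginal distributions. A **profile** is a tuple $z=(z_1,\dots,z_n)$ of bounded nondecreasing functions on $(0,1)$. Its cost is
$$C_\lambda(z)=\sum_i\lambda_i\int_0^1 e^{-z_i}\,dw_i.$$
Writing $|s|=\sum_i s_i$, call a profile **$\lambda$-admissible** if
$$\sum_i\lambda_i\left(\int_0^{|s|-s_i}z_i+\int_{1-s_i}^1z_i\right)\le0\qquad\text{for all }s\in\mathbb R_{\ge0}^n\text{ with }|s|\le1.\tag{4}$$

We need three lemmas, which are proved in Section 7. The second is the main technical step.

**Lemma 1.** *The quantile functions of a $\lambda$-balanced draw form a $\lambda$-admissible profile.*

**Lemma 2.** *Suppose every $w_i$ has log-convex slope.*

*(a) For every $\lambda$-admissible profile $z$, we have $h(\lambda)\le C_\lambda(z)$.*

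*(b) Suppose $\lambda$ is uniform on $k$ people who share the function $w$. Then $h(\lambda)\le\int e^{-z}dw$ for every bounded nondecreasing function $z$ satisfying*
$$\int_0^{(k-1)u}z+\int_{1-u}^1z\le0\qquad\text{for all }u\in[0,1/k].\tag{5}$$

**Lemma 3.** *For every nonempty $K$ and every $\varepsilon>0$ there is $C>1$ with the following property. Let $(X_i)_{i\in K}$ be positive, finitely valued random variables with $\rho_i(X_i)=1$. Then there is a distribution $\pi$ on their possible joint values under which, for all $i\in K$,*
$$X_i\le C\qquad\text{and}\qquad\mathbb E_\pi\ln(X_i+1/C)\le E(K)+\varepsilon.$$

The first two lemmas give the hidden convexity.

**Theorem 1.** *If every $w_i$ has log-convex slope, then $h(\lambda)$ is the infimum of $C_\lambda$ over $\lambda$-admissible profiles, and $h$ is convex.*

**Proof.** The first statement follows from (2), Lemma 1 and Lemma 2(a).

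Let $\lambda=\theta\lambda'+(1-\theta)\lambda''$, and let $z'$ and $z''$ be admissible for $\lambda'$ and $\lambda''$. Define $z_i$ by
$$\lambda_iz_i=\theta\lambda_i'z_i'+(1-\theta)\lambda_i''z_i'',$$
with $z_i=0$ if $\lambda_i=0$. The constraints (4) are linear in the products $\lambda_iz_i$, so $z$ is $\lambda$-admissible. Convexity of the exponential gives $C_\lambda(z)\le\theta C_{\lambda'}(z')+(1-\theta)C_{\lambda''}(z'')$. ∎

We can now prove the main result.

**Theorem 2.** *If every $w_i$ has log-convex slope, then*
$$\lim_{T\to\infty}-\frac1T\ln\mathrm{OPT}_T=E^*:=\min_{K\text{ exposed}}E(K).$$

Applied to the problem of harming exactly one member of $K$, the theorem shows that $E(K)$ is the rate of that problem, as described in Section 2.

**Proof.** Fix $\varepsilon>0$. Let $x_{\min}$ and $x_{\max}$ be the smallest and largest positive harms occurring in $\mathcal O$.

*A finite menu of draws.* For each exposed $K$, choose $\lambda^K\in\Delta_K$ with $h(\lambda^K)<e^{-E^*+\varepsilon}$. Let $\Lambda$ be the convex hull of these vectors. By Theorem 1, $h<e^{-E^*+\varepsilon}$ on all of $\Lambda$.

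For $\lambda\in\Lambda$, take a $\lambda$-balanced draw with $\sum_i\lambda_iq_i<e^{-E^*+\varepsilon}$, where $q_i=\rho_i(e^{-Z_i})$. Add the constant $\ln q_i-\sum_j\lambda_j\ln q_j$ to each $Z_i$. This leaves $\lambda\cdot Z$ unchanged and replaces every $q_i$ by $\prod_jq_j^{\lambda_j}\le\sum_j\lambda_jq_j$. Thus
$$\rho_i(e^{-Z_i})\le e^{-E^*+\varepsilon}\qquad\text{for all }i\in[n].\tag{6}$$
The same draw satisfies $\lambda'\cdot Z\le\varepsilon$ for all $\lambda'$ near $\lambda$. By compactness, there is a finite menu of draws satisfying (6) that contains, for each $\lambda\in\Lambda$, a draw with $\lambda\cdot Z\le\varepsilon$ always. Let $B\ge1$ bound $\|Z\|_\infty$ over this menu.

*The policy.* We select draws by a potential argument in the style of Blackwell approachability [3]. Put $\gamma=2\varepsilon/B^2$ and
$$\Phi(y)=\max_{\lambda\in\Lambda}\Big\{\lambda\cdot y-\frac1\gamma\sum_i\lambda_i\ln\lambda_i\Big\},$$
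and let $\lambda(y)$ be the maximizer. Entropy is $1$-strongly concave in the $\ell_1$ norm, so the objective at $\lambda$ is at most $\Phi(y)-\|\lambda-\lambda(y)\|_1^2/(2\gamma)$. It follows that
$$\Phi(y+v)\le\Phi(y)+\lambda(y)\cdot v+\gamma\|v\|_\infty^2/2.$$

Start with scores $y=0$. At each stage, run a draw from the menu with $\lambda(y)\cdot Z\le\varepsilon$, and add $Z$ to $y$. Each stage raises $\Phi$ by at most $2\varepsilon$. Hence at every leaf
$$\Phi(y)\le A:=\gamma^{-1}\ln n+2\varepsilon T.$$
The group $K=\{i:y_i>A\}$ is not exposed, since otherwise $\Phi(y)\ge\lambda^K\cdot y>A$. Label the leaf with an outcome that spares this whole group.

At every leaf we then have $V_i\le x_{\max}e^{A-y_i}$. By (6) and backward induction, $V_i\le x_{\max}e^{A-y_i}e^{-(E^*-\varepsilon)m}$ at a node with scores $y$ and $m$ stages remaining. In particular,
$$V_i(\text{root})\le x_{\max}\,n^{1/\gamma}\,e^{-(E^*-3\varepsilon)T}.\tag{7}$$

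*No policy has a better rate.* Fix an exposed group $K$, a $T$-stage policy, and $\xi>0$. At each internal node, define
$$X_i=\frac{V_i(\text{child})+\xi}{V_i(\text{node})+\xi}.\tag{8}$$
These variables satisfy $\rho_i(X_i)=1$. Walk down from the root, choosing each child according to the distribution $\pi$ of Lemma 3.

For $i\in K$, the increments $\ln(X_i+1/C)$ lie in $[-\ln C,\ln(C+1)]$ and have conditional mean at most $E(K)+\varepsilon$. Apply Chebyshev's inequality to their martingale parts and take a union bound over $K$. For $T$ beyond a threshold that depends on neither the policy nor $\xi$, there is a path on which all $|K|$ sums of increments are at most $(E(K)+2\varepsilon)T$.

The leaf of this path harms some $i\in K$. Telescoping (8) gives
$$x_{\min}\le\Big(\max_{i\in K}V_i(\text{root})+\xi\Big)e^{(E(K)+2\varepsilon)T}.$$
Let $\xi\to0$ and choose $K$ with $E(K)=E^*$. Since $\varepsilon$ is arbitrary, this bound and (7) prove the theorem. ∎

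### 4.1 A Common Weighting Function

Let $\check w$ be the greatest convex function below $w$. Define
$$E_k=-\ln\inf\Big\{\int_0^1e^{-z}dw:\ z\text{ bounded, nondecreasing, satisfying (5)}\Big\},\qquad D=-\int_0^1\ln\check w'.$$
The number $D$ is finite because $\check w'\ge c$ and $\int\check w'=1$.

**Theorem 3.** *Suppose everyone has the same weighting function $w$, with log-convex slope. Then:*

1. *$E(K)=E_{|K|}$, and the optimal rate is $E_k$, where $k$ is the smallest size of an exposed group.*
2. *$0=E_1\le E_2\le\cdots$, and $E_k\to D$ as $k\to\infty$.*
3. *If $\sigma:=w(p)+w(1-p)<1$ for some $p$, then $E_2\ge-\frac12\ln(\sigma(2-\sigma))>0$.*

**Proof.** *Part 1.* By convexity and symmetry, $h$ is minimized on $\Delta_K$ at the uniform vector. Lemma 2(b) then gives $E(K)\ge E_{|K|}$.

Conversely, take a draw that is balanced for the uniform vector, and average its quantile functions over $K$. The average satisfies (5) by Lemma 1, and its cost is no larger by Jensen's inequality. Hence $E(K)=E_{|K|}$. By (3), $E(K)$ is nondecreasing in $K$, so the sequence $E_k$ is nondecreasing. Theorem 2 now gives the rate.

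*Part 2.* For $k=1$, condition (5) says that $z\le0$, so $E_1=0$.

For a bounded nonincreasing function $x$, integration by parts gives $\int x\,dw\ge\int x\,d\check w$. Equality holds if $x$ is constant on each interval where $w>\check w$. Condition (5) at $u=1/k$ says that $\int z\le0$. Therefore
$$\int e^{-z}dw\ge\int e^{-z}\check w'\ge\exp\int(\ln\check w'-z)\ge e^{-D},$$
and so $E_k\le D$.

For the limit, take $z=\min(\ln\check w',B)+D-\varepsilon$. It is bounded and nondecreasing, and $\int z\le-\varepsilon$. The left side of (5) is thus at most $u(B+D-(k-1)\varepsilon)$, which is nonpositive for large $k$. The equality case above applies to $e^{-z}$, so
$$\int e^{-z}dw=e^{-D+\varepsilon}\int\max(1,e^{-B}\check w').$$
Let $B\to\infty$ and $\varepsilon\to0$.

*Part 3.* Let $a>0$. Let $Z_1=-Z_2$ equal $-a$ with probability $p$, and $a$ otherwise. For $\lambda=(\frac12,\frac12)$, the objective in (3) is $\frac12(\sigma e^a+(2-\sigma)e^{-a})$. Its minimum over $a>0$ is $\sqrt{\sigma(2-\sigma)}$. ∎

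For Prelec weighting with $\beta=1$ and $0<\alpha<1$, we have $w(1/2)<1/2$. The rate is then positive unless some individual is harmed in every feasible outcome.

We now return to the setting of [8].

**Corollary 1.** *Suppose $r$ of $n$ people must each bear one unit of harm, where $1\le r<n$. Suppose all priorities equal $1$ and everyone has the same $w$, with log-convex slope.*

1. *The optimal rate is $E_{n-r+1}$. It is attained by policies under which every person's true probability of harm is exactly $r/n$.*
2. *For every $k$ and $\varepsilon>0$ there is $C=C(w,k,\varepsilon)$ such that $\mathrm{OPT}_T\le n^Ce^{-(E_k-\varepsilon)T}$ for all $T$, $n$ and $r$ with $n-r+1\ge k$.*

**Proof.** A group is exposed exactly when it has more than $n-r$ members, which gives the rate. To equalize the true risks, add a first stage that relabels the people uniformly at random. This does not increase $\max_iV_i(\text{root})$.

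For part 2, run the policy of Theorem 2 with $E_k$ in place of $E^*$ and with
$$\Lambda=\{\lambda\in\Delta_{[n]}:\max_i\lambda_i\le1/k\}.$$
This is the convex hull of the uniform vectors on $k$-element sets. It therefore meets $\Delta_K$ for each exposed $K$, and $h\le e^{-E_k}$ on it.

Given $\lambda\in\Lambda$, merge people into blocks for as long as two blocks have combined weight at most $1/k$. At most $2k$ blocks remain. Use the menu for a population of $2k$, and give all members of a block the same points. The constants $B$ and $\gamma$ are then independent of $n$, and (7) gives the claim. ∎

### 4.2 Examples and Discussion

**Equity.** In [8], minimizing perceived harm can call for very unequal risks. Corollary 1 shows that with many stages, equal risks cost nothing in the exponential rate.

**Regional quotas.** Suppose region $j$ must supply $r_j\ge1$ of its $n_j$ residents, under the assumptions of Theorem 3. The rate is $E_k$ with $k=1+\min_j(n_j-r_j)$. The region that can excuse the fewest people sets the rate for the whole country.

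**Routing a highway.** Suppose a highway must join two cities along the edges of a network, and each edge crosses a different person's land. The exposed groups are the sets of edges that separate the cities. Under the same assumptions, the network affects the rate only through the size of its minimum cut.

**Side bets.** Let person $i$ have exponential utility with risk tolerance $\lambda_i>0$, and receive the payment $\lambda_iZ_i$. Her rank-dependent certainty equivalent is $-\lambda_i\ln\rho_i(e^{-Z_i})$. By the shift used to obtain (6), $-\ln h(\lambda)$ is the supremum of the total certainty equivalent that the group can create through side bets. Theorem 1 expresses it through a convex program, for any number of people with log-convex slopes.

**The role of the assumption.** Log-convexity cannot be replaced by the inverse S-shape alone.

**Proposition 2.** *There is a weighting function, strictly concave and then strictly convex, for which the conclusion of Theorem 2 fails when two of three identical people must be harmed.*

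## 5 Perceived Benefit Maximizing Lotteries

Now suppose that $r$ of $n$ people each receive one unit of benefit, where $1\le r<n$. Everyone evaluates benefits recursively through (1), with a common $w$. Put $\tilde w(p)=1-w(1-p)$, and let $\tilde E_k$ be the constant $E_k$ for $\tilde w$.

**Corollary 2.** *If $w$ has log-convex slope, then the supremum of total perceived benefit over $T$-stage policies is*
$$n-e^{-(\tilde E_{r+1}+o(1))T}\qquad\text{as }T\to\infty.$$
*For Prelec weighting with $\beta=1$ and $0<\alpha<1$, we have $\tilde E_{r+1}>0$ for every $r\ge1$.*

**Proof.** For $0\le X\le1$, a change of variables in (1) gives $1-\rho_w(X)=\rho_{\tilde w}(1-X)$. By induction over the tree, one minus a person's perceived benefit equals her perceived harm from losing, evaluated with $\tilde w$. Since $\tilde w'(p)=w'(1-p)$, the function $\tilde w$ has log-convex slope. Apply Corollary 1 with $n-r$ people harmed.

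For the Prelec function, $1-w(1-p)\sim p^\alpha$ and $w(p)=p^{o(1)}$ as $p\to0$. Hence $\tilde w(p)+\tilde w(1-p)=2-w(p)-w(1-p)<1$ for small $p$, and part 3 of Theorem 3 applies. ∎

### 5.1 Examples and Discussion

**A single prize.** Consider a raffle with one prize and Prelec entrants as in Corollary 2. A sufficiently long public drawing leads every entrant, at the outset, to value her ticket almost as highly as the prize. The exponential rate of this convergence is the same for a million entrants as for two.

## 6 Conclusion and Future Directions

For weighting functions with log-convex slope, the exponential rate of a public multi-stage lottery is set by a single exposed group. Priorities and the sizes of the positive harms do not affect it.

We have not determined the subexponential factors, the exact optimum for small $T$, or the rate for arbitrary inverse S-shaped functions. It would also be useful to add a cost of waiting. Finally, experiments could test over how many stages people continue to evaluate lotteries recursively.

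## References

[1] D. S. Ahn, M. Zhang, M. Zhang. Mechanism design beyond expected utility: dynamic (in)consistency and full surplus extraction. arXiv:2612.38125.

[2] E. R. Berlekamp. *Block Coding with Noiseless Feedback.* PhD thesis, MIT, 1964.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[4] J. Blanchet, H. Lam, Y. Liu, R. Wang. Convolution bounds on quantile aggregation. arXiv:2007.09320.

[5] D. Dillenberger, U. Segal. Allocation mechanisms without reduction. *AER: Insights* 3, 2021.

[6] M. Ghossoub, Q. Ren, R. Wang. Counter-monotonic risk allocations and distortion risk measures. arXiv:2407.16099.

[7] M. Ghossoub, Q. Ren, R. Wang. Pareto optimality for distortion risk measures beyond risk aversion. arXiv:2612.25119.

[8] H. Heidari, S. Barocas, J. Kleinberg, K. Levy. On modeling human perceptions of allocation policies with uncertain outcomes. arXiv:2103.05827.

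[9] E. Jakobsons, X. Han, R. Wang. General convex order on risk aggregation. *Scand. Actuarial J.*, 2016.

[10] K. Ji, H. K. Mishra, M. Mosonyi, M. M. Wilde. Barycentric bounds on the error exponents of quantum hypothesis exclusion. arXiv:2407.13728.

[11] J.-G. Lauzier, L. Lin, R. Wang, et al. Optimal risk sharing, equilibria, and welfare with empirically realistic risk attitudes. arXiv:2401.03328.

[12] H. K. Mishra, M. Nussbaum, M. M. Wilde. On the optimal error exponents for classical and quantum antidistinguishability. arXiv:2309.03723.

[13] H.-Y. Park, S.-H. Lee. Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895.

[14] D. Prelec. The probability weighting function. *Econometrica* 66, 1998.

[15] J. Quiggin. A theory of anticipated utility. *J. Econ. Behav. Organ.* 3, 1982.

[16] U. Segal. Two-stage lotteries without the reduction axiom. *Econometrica* 58, 1990.

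[17] B. Wang, R. Wang. Joint mixability. *Math. Oper. Res.* 41, 808–826, 2016.

[18] M. E. Yaari. The dual theory of choice under risk. *Econometrica* 55, 1987.

## 7 Deferred Proofs

### 7.1 Proof of Proposition 1

Put $L=-\ln p$ and $a=1-\alpha$. Then $\ln w'=\ln(\alpha\beta)-a\ln L-\beta L^\alpha+L$. Differentiating twice in $p$ gives
$$p^2L^2(\ln w')''=a(1-L)+L^2+\alpha\beta L^\alpha(a-L).$$
If $L\le a$, every term is nonnegative. If $L>a$, use $\beta L^\alpha\le a+\alpha L$ to bound the right side below by
$$a\big[(1+\alpha a)(1-L)+(1+\alpha)L^2\big]\ge a(1+\alpha a)(1-L+L^2)>0.$$
So $\ln w'$ is convex. A convex function on $(0,1)$ is bounded below, so the requirement $w'\ge c>0$ also holds. ∎

### 7.2 Proof of Lemma 1

On an atomless probability space, write $Z_i=z_i(U_i)$ with each $U_i$ uniform on $(0,1)$. Choose an event $F$ of probability $|s|$ that contains every event $\{U_i>1-s_i\}$. The part of $F$ outside $\{U_i>1-s_i\}$ has probability $|s|-s_i$. Therefore
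$$\mathbb E[Z_i\mathbf 1_F]\ge\int_{1-s_i}^1z_i+\int_0^{|s|-s_i}z_i.$$
Multiply by $\lambda_i$, sum over $i$, and use $\lambda\cdot Z\le0$. ∎

### 7.3 Proof of Lemma 2

We use the following published result.

**Joint mixability theorem** (Wang and Wang [17]). *Let $F_1,\dots,F_m$ have nonincreasing densities on their bounded supports $[a_i,b_i]$, and means $\mu_i$. Put $R=\max_i(b_i-a_i)$. There are random variables with these distributions and a constant sum if and only if*
$$\sum_i a_i+R\le\sum_i\mu_i\le\sum_i b_i-R.$$

Nonincreasing densities satisfy $\mu_i-a_i\le b_i-\mu_i$, so the first inequality implies the second.

**Lemma 4.** *Let $g_1,\dots,g_n$ be continuous, convex and nondecreasing on $[0,1]$, and let $\delta>0$. There are random variables $\theta_i$, each uniform on $(0,1)$, such that almost surely*
$$\sum_ig_i(\theta_i)\le\delta+\max\Big\{\sum_i\int_0^1g_i,\ \ \max_j\Big[g_j(1)+\sum_{i\ne j}g_i(0)\Big]\Big\}.$$

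**Proof.** Add $\delta\theta/n$ to each $g_i(\theta)$. This raises the maximum by at most $\delta$, and it makes each $g_i$ the quantile function of a distribution with a nonincreasing density. In the notation above, the maximum is now $\max\{\sum\mu_i,\ \sum a_i+R\}$.

If $\sum\mu_i\ge\sum a_i+R$, apply the theorem directly. Otherwise, adjoin two uniform distributions on $[0,\sum a_i+R-\sum\mu_i]$, an interval of length at most $R$. The theorem gives a coupling with constant sum $\sum a_i+R$, and we discard the two nonnegative extra variables. In either case, inverting the $g_i$ gives the $\theta_i$. ∎

We now prove Lemma 2. People with $\lambda_i=0$ play no role, so assume that all $\lambda_i>0$. We solve a finite version of the relaxation, show that its solution consists of convex pieces, and couple those pieces.

**Step 1: a finite program.** Fix an integer $N$ and a number $\delta>0$. For ranks $1\le b\le N$, let $f_{ib}$ be numbers that are convex in $b$ and satisfy $f_{i,b+1}-f_{ib}\le\delta$. We choose them in Step 5. For an array $z=(z_{ib})$ with nondecreasing rows, put
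$$\mathrm{cost}(z)=\sum_i\lambda_i\sum_be^{f_{ib}-z_{ib}}.$$

Let $\eta=\delta/N$. For $s\in\mathbb Z^n_{\ge0}$ with $|s|\le N$, define the *window* $W_i(s)=\{|s|-s_i+1,\dots,N-s_i\}$ and
$$G(s)=\sum_i\lambda_i\sum_{b\notin W_i(s)}z_{ib}\ -\ \eta\,|s|\,(N-|s|).$$
The constraint $G(s)\le0$ is a slightly relaxed discrete form of (4). For $|s|=N$ it reads $\sum_{i,b}\lambda_iz_{ib}\le0$, whatever $s$ is.

Passing from $s$ to $s+\mathbf e_j$ removes the top rank of window $j$ and the bottom rank of every other window. Thus, for $|s|<N$,
$$G(s+\mathbf e_j)-G(s)=S_j(s)-\eta(N-2|s|-1),\tag{9}$$
where
$$S_j(s)=\lambda_jz_{j,\max W_j(s)}+\sum_{i\ne j}\lambda_iz_{i,\min W_i(s)}.$$

For an integer vector $\tau\ge0$ with $|\tau|=N$, let $P(\tau)$ be the problem of minimizing the cost over arrays with nondecreasing rows, subject to $G(s)\le0$ for all integer vectors $0\le s\le\tau$. The zero array is feasible. A bound on the cost bounds the entries from below, and $G(\tau)\le0$ then bounds them from above. The cost is strictly convex, so $P(\tau)$ has a unique solution.

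For $l\ne j$, monotonicity of the rows gives $S_j(s+\mathbf e_l)\ge S_j(s)$. The increment (9) therefore rises by at least $2\eta$ when $s$ is replaced by $s+\mathbf e_l$. Summing such increments shows that incomparable $s,s'\le\tau$ satisfy
$$G(s\vee s')+G(s\wedge s')>G(s)+G(s').$$
The left side is nonpositive at the solution. Hence the *tight* vectors, those $s\le\tau$ with $G(s)=0$, form a chain.

List the tight vectors other than $\tau$ as $0=s^0<\dots<s^{M-1}$, and put $s^M=\tau$. Slack constraints can be dropped from a convex program. So the solution is also the unique solution of the *reduced problem*, which keeps only monotonicity and the constraints at $s^1,\dots,s^M$.

**Step 2: choosing $\tau$.** We claim that $\tau$ can be chosen so that the solution satisfies
$$G(s^a+\mathbf e_j)\le0\qquad\text{for all }a<M\text{ and all }j.\tag{10}$$

For part (a), choose the $\tau$ for which the optimal cost of $P(\tau)$ is largest. Given $j$, take $\tau'\ge s^{M-1}+\mathbf e_j$ with $|\tau'|=N$. Problem $P(\tau')$ contains every constraint of the reduced problem, because the constraints at $\tau$ and $\tau'$ coincide. Its solution costs no more than that of $P(\tau)$, by the choice of $\tau$. Uniqueness for the reduced problem shows that the two solutions are equal. This proves (10).

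For part (b), let $k$ divide $N$, let the rows of $f$ be identical, and choose $\tau=(N/k,\dots,N/k)$. By uniqueness, the solution has identical rows. Every permutation of a tight vector is then tight. Since the tight vectors form a chain, each of them has all coordinates equal. Hence $s^a+\mathbf e_j\le\tau$ for $a<M$, which gives (10). Note also that the reduced problem now involves only vectors $s$ with all coordinates equal.

In Steps 3 and 4, $z$ denotes the solution for the chosen $\tau$.

**Step 3: the shape of the solution.** From (9) and (10),
$$S_j(s^a)\le\eta(N-2|s^a|-1)\le\delta\qquad\text{for all }a<M\text{ and all }j.\tag{11}$$
Suppose also that $s^a_j\ge1$. Then $G(s^a-\mathbf e_j)\le0=G(s^a)$, so (9) gives
$$S_j(s^a-\mathbf e_j)\ge\eta(N-2|s^a|+1)>S_j(s^a).$$
The terms with $i\ne j$ in $S_j(s^a-\mathbf e_j)$ are no larger than those in $S_j(s^a)$. The strict inequality must therefore come from row $j$. We conclude that
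$$b=N\ \text{ or }\ z_{jb}<z_{j,b+1},\qquad\text{whenever }b=\max W_j(s^a)\text{ and }a<M.\tag{12}$$

For $1\le a\le M$, call $W_i(s^{a-1})\setminus W_i(s^a)$ *layer $a$* of row $i$. For $a<M$, it consists of a bottom interval and a top interval, either of which may be empty. Layer $M$ is the single interval $W_i(s^{M-1})$. We call all of these intervals *pieces*.

The reduced problem has linear constraints, so there are Lagrange multipliers $\kappa_a\ge0$ for the constraints $G(s^a)\le0$. Put $\psi_a=\kappa_a+\dots+\kappa_M$, so that $\psi_1\ge\dots\ge\psi_M$. Fix a row and drop its index. For $b$ in layer $a$, set $\nu_b=\psi_a$. The row minimizes $\sum_b(e^{f_b-z_b}+\nu_bz_b)$ among nondecreasing rows. Raising or lowering a single entry gives
$$\begin{aligned}e^{f_b-z_b}&\le\nu_b&&\text{if }b=N\text{ or }z_b<z_{b+1},\\ e^{f_{b+1}-z_{b+1}}&\ge\nu_{b+1}&&\text{if }z_b<z_{b+1}.\end{aligned}\tag{13}$$
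In particular,
$$z_b<z_{b+1}\ \text{ and }\ \nu_b\le\nu_{b+1}\quad\Longrightarrow\quad z_{b+1}-z_b\le f_{b+1}-f_b\le\delta.\tag{14}$$

*Claim: on each piece, the row is convex and its increments are at most $\delta$.*

Suppose that $b$ and $b+1$ lie in one piece of layer $a$, and that $z_b<z_{b+1}$. By (14), $f_{b+1}>f_b$. By convexity, $f$ is strictly increasing from $b$ onward.

Let $b'$ be the last index with $z_{b'}=z_{b+1}$. By (12), $b'$ lies in the window of $s^{a-1}$, so $\nu_{b'}\le\psi_a=\nu_{b+1}$. Then (13) gives $f_{b'}-z_{b'}\le f_{b+1}-z_{b+1}$. Thus $f_{b'}\le f_{b+1}$, which forces $b'=b+1$.

Both inequalities in (13) therefore apply at rank $b+1$, and $z_{b+1}=f_{b+1}-\ln\psi_a$. If $b+2$ is in the piece, then $z_{b+1}<z_{b+2}$ and the argument repeats. So a row that is not constant on the piece is first constant, then makes one step no larger than the corresponding step of $f$, and then follows $f-\ln\psi_a$. This proves the claim.

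We need one more bound. Suppose $1\le a<M$ and $s_j^a>s_j^{a-1}$, and put $b=\max W_j(s^a)$. In row $j$, rank $b+1$ lies in layer $a$ and rank $b$ lies in a later layer. By (12) and (14), $z_{j,b+1}-z_{jb}\le\delta$. Together with (11), this gives
$$S_j(s^a-\mathbf e_j)\le S_j(s^a)+\delta\le2\delta.\tag{15}$$

**Step 4: the coupling.** We construct random ranks $b_1,\dots,b_n$, each uniform on $[N]$, such that almost surely
$$\sum_i\lambda_iz_{i,b_i}\le3\delta.\tag{16}$$

We first record a fact about interpolation. List the entries of a piece, in either direction, as $v_1,\dots,v_L$. Their *interpolant* is the piecewise linear function $g$ on $[0,1]$ with $g(\frac{l-1}{L-1})=v_l$. It is constant if $L=1$. By the claim, $g$ is convex, and $|g(\theta)-v_{\lceil\theta L\rceil}|\le\delta$ for $0<\theta<1$.

Choose layer $a$ with probability $|d|/N$, where $d=s^a-s^{a-1}$. Each row has $|d|$ ranks in this layer. It suffices to couple uniform choices among these ranks so that (16) holds.

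*Case $a<M$.* Row $i$ has $d_i$ top ranks and $|d|-d_i$ bottom ranks in the layer. Choose a person $j$ with probability $d_j/|d|$, and independently choose $\theta$ uniformly from $(0,1)$.

- Person $j$ receives the $\lceil\theta d_j\rceil$-th highest rank of her top piece.
- Each $i\ne j$ receives the $\lceil\theta(|d|-d_i)\rceil$-th lowest rank of her bottom piece.

Every person's rank is then uniform on her layer. Fix $j$, and replace the entries in (16) by their interpolants. The resulting sum is a convex function of $\theta$. At $\theta=0$ it equals $S_j(s^{a-1})$, which is at most $\delta$ by (11). At $\theta=1$ it equals $S_j(s^a-\mathbf e_j)$, which is at most $2\delta$ by (15). It is therefore at most $2\delta$ throughout, and (16) follows.

*Case $a=M$.* Write $s=s^{M-1}$, and let $g_i$ be the interpolant of row $i$ on $W_i(s)$, listed in increasing order. We have
$$\sum_i\lambda_i\sum_{b\in W_i(s)}z_{ib}=G(\tau)-G(s)-\eta|s|(N-|s|)\le0,$$
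so $\sum_i\lambda_i\int g_i\le\delta$. For every $j$, we also have
$$\lambda_jg_j(1)+\sum_{i\ne j}\lambda_ig_i(0)=S_j(s)\le\delta.$$
Lemma 4, applied to the functions $\lambda_ig_i$, gives uniform variables $\theta_i$ with $\sum_i\lambda_ig_i(\theta_i)\le2\delta$. Give person $i$ the $\lceil\theta_i|d|\rceil$-th lowest rank of her window. Again (16) follows.

Thus $Z_i=z_{i,b_i}-3\delta$ defines a $\lambda$-balanced draw. The quantile function of $Z_i$ equals $z_{ib}-3\delta$ on the interval $I_b=(\frac{b-1}N,\frac bN)$.

**Step 5: passing to the limit.** Fix $\zeta\in(0,1)$. Let $\phi_i=w_i'$ on $(0,1-\zeta]$. Continue $\ln\phi_i$ to the right along a supporting line of $\ln w_i'$ at $1-\zeta$. Then $\phi_i\le w_i'$, and $\ln\phi_i$ is convex with slopes at most some $\ell>0$. Set
$$f_{ib}=\ln\int_{I_b}\phi_i,\qquad\delta=\ell/N.$$
By log-convexity and the Cauchy–Schwarz inequality, $f_{ib}$ is convex in $b$. Its increments are at most $\delta$. In part (b), we use the same $\phi_i$ for everyone.

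Every nonincreasing function $x\ge0$ satisfies
$$\int_0^1x\,dw_i\le\frac1{w_i(1-\zeta)}\int_0^{1-\zeta}x\,dw_i\le\frac1{w_i(1-\zeta)}\int_0^1x\,\phi_i.$$
Applying this and (2) to the draw of Step 4 gives
$$h(\lambda)\le\frac{e^{3\ell/N}}{\min_iw_i(1-\zeta)}\,\mathrm{cost}(z).$$

Let $z^\circ$ be the profile given in the lemma. In part (b), it consists of $k$ copies of the given function. The averages of $z_i^\circ$ over the intervals $I_b$ form an array with nondecreasing rows. This array is feasible for the reduced problem, by (4) in part (a) and by (5) in part (b). Its cost is therefore at least $\mathrm{cost}(z)$.

As $N\to\infty$, the averaged step functions converge boundedly and almost everywhere to $z_i^\circ$. Since $\phi_i\le w_i'$, dominated convergence gives
$$h(\lambda)\le\frac{C_\lambda(z^\circ)}{\min_iw_i(1-\zeta)}.$$
Letting $\zeta\to0$ completes the proof. ∎

### 7.4 Proof of Lemma 3

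Put $C_0=|K|/c$. Since $\rho_i(X_i)=1$, we have $\mathbb E\sum_{i\in K}X_i\le C_0$. So some possible value $x^0$ of $X=(X_i)_{i\in K}$ has all coordinates at most $C_0$.

For $C>C_0$, obtain $X'$ from $X$ by substituting $x^0$ whenever $\max_iX_i>C$. This event has probability at most $C_0/C$. Hence
$$\Pr[X_i'>x]\le\Pr[X_i>x]+(C_0/C)\,\mathbf 1\{x<C_0\}.$$
Let $\omega$ be a common modulus of continuity of the $w_i$. Then
$$\rho_i(X_i'+1/C)\le1+C_0\,\omega(C_0/C)+1/C.$$
Choose $C$ so that the right side is at most $e^\varepsilon$. This choice does not depend on $X$.

Put $Y_i=\ln(X_i'+1/C)$. Given $\lambda\in\Delta_K$, let $m$ be the smallest possible value of $\lambda\cdot Y$. The draw with $Z_i=m-Y_i$ on $K$ and $Z_i=0$ elsewhere is $\lambda$-balanced. Thus $e^{-E(K)}\le h(\lambda)\le e^{\varepsilon-m}$, and so $m\le E(K)+\varepsilon$.

This holds for every $\lambda\in\Delta_K$. By the minimax theorem, there is a distribution $\pi$ on the values of $X'$ with $\mathbb E_\pi Y_i\le E(K)+\varepsilon$ for all $i\in K$. Each value of $X'$ is a possible value of $X$ with all coordinates at most $C$. ∎

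### 7.5 Proof of Proposition 2

We adapt Berlekamp's three-message argument [2]. For small $\varepsilon>0$, choose a continuous function $w'$ with integral $1$ such that:

- $w'$ is strictly decreasing on $[0,\frac14]$ and strictly increasing on $[\frac14,1]$;
- $\varepsilon\le w'\le2\varepsilon$ on $[0,\frac12]$;
- $w'\ge1$ on $[0.55,1]$.

Then $w(1/2)\le\varepsilon$ and $w(0.6)\ge1/20$. Every exposed group contains a pair. The draw in part 3 of Theorem 3, with $p=1/2$, does not use log-convexity. It gives
$$E^*\ge\tfrac12\ln(1/\varepsilon)-\ln2.$$

Now take any policy with $T=3m$ stages, and define $X_i$ by (8). Say that a step *strikes* person $i$ if $X_i>20$. Since $\rho_i(X_i)=1$, a given person is struck with probability at most $0.6$. Two or more people are therefore struck with probability at most $0.9$. Also $\mathbb EX_i\le1/\varepsilon$, so $\Pr[\max_iX_i>100/\varepsilon]\le0.03$.

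At each node, consider the children with $\max_iX_i\le100/\varepsilon$. By these bounds, one of them strikes at most one person. For any specified person, one of them does not strike her.

Walk down the tree using only such children. At first, strike at most one person per step. If nobody ever collects $m+1$ strikes, all three people finish with at most $m$.

If somebody does collect $m+1$ strikes, then from that point protect whichever of the other two has more strikes, breaking ties arbitrarily. Those two together receive at most one strike per step, and they receive none in $m+1$ of the steps. They therefore receive at most $2m-1$ strikes in total. The unprotected one always has at most $m-1$, so both finish with at most $m$.

In either case two people finish with at most $m$ strikes, and one of them is harmed at the leaf. Telescoping (8) and letting $\xi\to0$ gives
$$\max_iV_i(\text{root})\ge20^{-3m}(\varepsilon/100)^m.$$
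Consequently,
$$\liminf_{T\to\infty}-\frac1T\ln\mathrm{OPT}_T\le\tfrac13\ln(100/\varepsilon)+\ln20,$$
which is less than $E^*$ when $\varepsilon$ is small enough. ∎
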